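# Strategy-Proof Allocations that Are Envy-Free up to $o(m/n)$ Goods, for Many Additive Agents and Exponentially Many Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic strategy-proof mechanisms that allocate all of $m$ indivisible goods to $n$ agents with additive valuations, without money. Ignoring the reports and handing out bundles of nearly equal size is envy-free up to $\lceil m/n\rceil$ goods. Serial dictatorships with fixed quotas on fixed blocks of goods can only halve this number. For two agents, no mechanism in our model does better.

We show that this barrier disappears when there are many agents and many more goods. We give a deterministic, exactly strategy-proof mechanism that allocates every good and, on every additive profile, is envy-free up to
$$O\!\left(\frac{m}{n(\log n)^{1/3}}\right)+2^{O(n)}$$
goods. A second mechanism gives each agent $1/n$ of her value for all but $O(m/n^{1/3})+2^{O(n)}$ of the goods.

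Consider an agent whose average value for a good is at least a constant fraction of her largest value. As $n\to\infty$, the first mechanism is $(1-o(1))$-envy-free for her if $m\ge 2^{Cn}$, where $C$ is an absolute constant. With suitable parameters, the second gives her a $1-o(1)$ fraction of her proportional and maximin shares already for $m\ge n^{C}$. Both mechanisms use fixed tables whose existence we prove by the probabilistic method.

## 1 Introduction

Estates, course seats and work shifts are often divided by a program that first asks the participants for their valuations. Its fairness guarantee refers to these reports, and means little if a participant can profit from lying. Payments are usually not available to correct the incentives. It is therefore important to know how much fairness is compatible with truthfulness when there is no money.

The basic fairness notions are *envy-freeness* and *proportionality*. Neither can always be met with indivisible goods. The standard relaxations are envy-freeness up to one good (EF1) and the *maximin share* (MMS) [7, 13]. More generally, an allocation is EF$k$ if any envy can be removed by deleting at most $k$ goods from the envied bundle.

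A fixed partition into bundles of nearly equal size is EF$\lceil m/n\rceil$, simply because a whole bundle may be deleted. So an EF$k$ guarantee is strong only when $k$ is much smaller than $m/n$. We ask whether a deterministic strategy-proof (SP) mechanism that allocates all the goods can ever achieve $k=o(m/n)$ for all additive valuations.

### 1.1 Strategy-Proof Fair Mechanisms

**Deterministic mechanisms.** In [2], the authors characterize the SP mechanisms that allocate all goods to two additive agents, and deduce that EF1 is impossible for $m\ge5$. The impossibility extends to any fixed number of deleted goods [6]. In [4], the authors consider any number of agents and additive valuations without ties. They prove that an SP, non-bossy and neutral mechanism must be a serial dictatorship with fixed quotas, and they ask what fairness is possible without the last two assumptions.

Positive results restrict the instance. Padala and Gujar [15] obtain SP and EF1 for single-minded agents, and for additive agents when $n\ge m$. Their second case, in which having many agents helps, is our starting point. Other positive results cover matroid-rank valuations [3] and Boolean valuations [16].

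**Lotteries and random valuations.** A uniformly random allocation is truthful and has small envy with high probability [13]. Mechanisms that are truthful in expectation can be nearly fair in every outcome [6, 14]. In [10, 11], the valuations are random, and envy-freeness holds with high probability. In [8], the authors obtain approximate incentive compatibility in large economies. We allow none of these relaxations.

**Derandomization.** Hat-guessing games were used to derandomize digital-goods auctions in [1, 5], where each bidder's offer is computed from the other bids. We borrow this idea. The additional difficulty here is that the bundles must be disjoint and every agent must be treated fairly. In [17], the agents supply randomness through a mixed equilibrium, while our guarantees hold at every profile of reports.

### 1.2 Our Contribution

All the results concern deterministic SP mechanisms that allocate every good to additive agents.

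1. We determine what the known families achieve. For serial dictatorships with fixed quotas on fixed blocks, the best possible $k$ is $\lceil m/(2n)\rceil$. For $n=2$, this is optimal among all mechanisms (Propositions 1 and 2).
2. Our main result is a mechanism that is EF$k$ with $k=O\big(m/(n(\log n)^{1/3})\big)+2^{O(n)}$ (Theorem 2). This is $o(m/n)$ when $n\to\infty$ and $m\ge2^{Cn}$. To our knowledge, no earlier mechanism in this model achieves $o(m/n)$ for any range of $n$ and $m$.
3. For proportionality we obtain a polynomial rate when $m$ is exponential in $n$. We also obtain a vanishing error with only polynomially many goods (Theorem 1).
4. For agents whose average value is a constant fraction of their largest value, these bounds give $(1-o(1))$-approximations of envy-freeness, proportionality and MMS in the same ranges of $n$ and $m$ (Corollary 1).

| Mechanisms | Property | Result |
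|---|---|---|
| All, $n=2$ | EF$k$ | Possible iff $k\ge m/4$ ([2] for $k=1$; Section 3) |
| Fixed quotas on fixed blocks | EF$k$ | Possible iff $k\ge m/(2n)$ (Section 3) |
| All, any $n$ | EF$k$ | Possible for $k=O\big(m/(n(\log n)^{1/3})\big)+2^{O(n)}$ (Theorem 2) |
| All, large $n$ | Proportional outside $d$ goods | Possible for $d=O(m/n^{1/3})+2^{O(n)}$ (Theorem 1) |

*Table 1: Deterministic SP mechanisms that allocate all goods, for additive valuations.*

The two theorems are asymptotic, and their thresholds are far beyond practical sizes. They do not give EF1. They also give no multiplicative guarantee to an agent whose value is concentrated on a very small fraction of the goods.

## 2 Preliminaries

### 2.1 Notation

- The agents are $N=\{1,\dots,n\}$ with $n\ge2$, and $M$ is a set of $m$ goods. We write $[t]=\{1,\dots,t\}$.
- Each valuation $v_i$ is additive and nonnegative. The profile without agent $i$ is $v_{-i}$.
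- The *ranking* of agent $i$ orders the goods by decreasing value, with ties broken by index. Her "best" goods are always taken according to this ranking.
- A *prefix* is an initial segment of a ranking, restricted to the goods under discussion.
- An allocation $A=(A_1,\dots,A_n)$ consists of disjoint bundles. It is *complete* if their union is $M$.

### 2.2 Important Definitions

**Definition 1 (EF$k$).** Let $e_i(X,Y)$ be the least size of a set $T\subseteq Y$ with $v_i(X)\ge v_i(Y\setminus T)$. An allocation is EF$k$ if $e_i(A_i,A_j)\le k$ for all $i,j$.

*Example.* If $X$ is one good of value 3, and $Y$ consists of goods of values 5, 3 and 2, then $e_i(X,Y)=2$.

**Definition 2 (Proportionality outside $d$ goods).** An allocation is proportional outside $d$ goods if for every $i$ there is a set $T_i$ of at most $d$ goods with $v_i(A_i)\ge v_i(M\setminus T_i)/n$.

The *proportional share* of $i$ is $v_i(M)/n$. Her *maximin share* is the maximum, over partitions of $M$ into $n$ bundles, of her value for the worst bundle. It is at most her proportional share.

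**Observation 1.**

(a) If $|S\cap Y|\le|S\cap X|+k$ for every prefix $S$ of agent $i$, then $e_i(X,Y)\le k$.

(b) If $X$ and $X'$ are disjoint, then $e_i(X\cup X',Y\cup Y')\le e_i(X,Y)+e_i(X',Y')$.

For (a), delete the best $\lfloor k\rfloor$ goods of $Y$, or all of them if there are fewer. The $s$-th best good that remains is then no better than the $s$-th best good of $X$. Part (b) follows from additivity.

### 2.3 Strategy-Proof Mechanisms

A *mechanism* is a deterministic map $\mathbb M$ from profiles to allocations. It is complete if all its outcomes are complete.

**Definition 3 (SP).** A mechanism is SP if $v_i(\mathbb M_i(v_i,v_{-i}))\ge v_i(\mathbb M_i(v_i',v_{-i}))$ for all $i$, $v_i$, $v_i'$ and $v_{-i}$.

**Observation 2.** Suppose that $M$ is split into parts independently of the reports, and that no agent can improve her bundle within any one part by misreporting. Then the mechanism is SP, by additivity.

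## 3 Impossibilities for Two Agents and for Fixed Quotas

### 3.1 Serial Dictatorships on Blocks

A *block mechanism* partitions $M$ into fixed blocks. Each block has a fixed order of the agents and fixed quotas that sum to its size. In that order, each agent fills her quota with her best remaining goods of the block. Block mechanisms are SP and complete.

**Proposition 1.** *For an integer $k$, an EF$k$ block mechanism exists if and only if $k\ge m/(2n)$.*

*Proof.* Suppose $m\le2kn$. Form $2k$ blocks of at most $n$ goods each. In each block, the agents take one good each while goods remain. Use the order $1,\dots,n$ in $k$ blocks and the reverse order in the others. Agent $i$ does not envy $j$ within a block where $i$ chooses earlier, and $j$ has at most $k$ goods from the other blocks.

Conversely, take an agent whose quotas sum to at least $m/n$, and any second agent. In a given block, let $q$ be the quota of the earlier of the two and $q'$ that of the later. Consider valuations with values in $\{0,1\}$. The later agent can trail by $q$, by valuing exactly the goods that the earlier one takes. The earlier agent can trail by $\max(q'-q,0)$, by valuing the whole block or none of it. These two amounts sum to $\max(q,q')$. Summing over the blocks, one of the two agents can trail by at least $m/(2n)$. ∎

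In particular, SP and EF1 are compatible for $m\le2n$.

### 3.2 Two Agents

We use the following consequence of [2, Theorem 3.6]. For every complete SP mechanism for two agents, there are a partition $(N_1,N_2,E_1,E_2)$ of $M$ and families $\mathcal O_i$ of subsets of $N_i$ such that, at every profile with positive values:

- agent $i$ receives from $N_i$ a most valuable member of $\mathcal O_i$;
- agent $i$ starts with $E_i$, and the goods of $E_1\cup E_2$ move only through exchanges that make neither agent worse off.

**Proposition 2.** *For $n=2$, a complete SP mechanism that is EF$k$ has $k\ge m/4$.*

*Proof.* Let $S_i$ be a largest member of $\mathcal O_i$, and let $s_i=|S_i|$. Mark the goods of $S_2\cup E_2$. If $|N_1|>2s_1$, mark those of $N_1$ as well. Give both agents the same positive valuation. Choose it close to 1 on marked goods and close to 0 on the others, with all bundles having different values.

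No exchange takes place, agent 2 takes $S_2$ from $N_2$, and agent 1 takes at most $s_1$ goods from $N_1$. Counting marked goods gives
$$k\ge\max(|N_1|-2s_1,0)+s_2+|E_2|.$$
Adding the symmetric inequality gives $2k\ge\sum_i\big(\max(|N_i|-s_i,s_i)+|E_i|\big)\ge m/2$. ∎

## 4 Shuffling without a Lottery

If the goods are shuffled into large cells at random, an agent will probably find all cells about equally good. In this section we obtain the same effect deterministically for all but a few agents on average, at every profile. Sections 5 and 6 take care of the exceptions.

A *board* is a set of $b$ goods. There are $b$ positions, divided into *cells* of equal size. An *arrangement* is a bijection from the goods of the board to the positions.

**Definition 4 (Balanced).** Fix $a\ge1$ and $0<\eta<1$. An agent is *balanced* on an arranged board if every prefix $S$ of her ranking of the board has the following property. Let $x$ be the largest number of goods of $S$ in a cell. Then either $x\le a$, or every cell contains at least $(1-\eta)x$ goods of $S$.

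**Lemma 1.** *Under a uniformly random arrangement, a fixed ranking is unbalanced with probability at most $2b^2\exp(-\eta^2a/24)$.*

*Proof.* Fix a prefix. Its count in a cell is hypergeometric, with a mean $\mu$ that is the same for all cells. Chernoff bounds apply to this distribution [12].

If $\mu\le a/2$, the count exceeds $a$ with probability at most $e^{-a/6}$. If $\mu>a/2$, it lies outside $(1\pm\eta/2)\mu$ with probability at most $2e^{-\eta^2a/24}$. Since $1-\eta/2\ge(1-\eta)(1+\eta/2)$, a union bound over prefixes and cells proves the lemma. ∎

Next we describe a guessing game among $t$ teams. Each team announces a color in $[Q]$. A *committee* is a set of $c$ teams, where $1\le c<t$. A *view* for team $u$ is a pair $(C,y)$, where $C$ is a committee not containing $u$ and $y\in[Q]^C$. Each team privately holds a list of views that it wants to avoid. The following proof adapts Erdős's argument for tournaments with Schütte's property [9].

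**Lemma 2.** *Let $\beta\ge4$ be an integer and $Q=t^{3\beta}$. There is a rule by which each team $u$ chooses a color $y_u$ from its own list alone, with the following guarantee. If every list has at most $\beta$ views, then there are at most $\binom t{c+1}$ pairs $(C,u)$ for which $(C,y|_C)$ is on the list of $u$.*

*Proof.* For each set $U$ of $c+1$ teams and each coloring of $U$, choose a *loser* in $U$ uniformly and independently. Fix a team $u$ and a list. Call a color $z$ *suitable* if, for every view $(C,y)$ on the list, $u$ is the loser of $C\cup\{u\}$ under the coloring $(y,z)$.

The colors are suitable independently, each with probability at least $t^{-\beta}$. So no color is suitable with probability at most $\exp(-t^{2\beta})$. The number of choices of a team and a list is at most
$$t(2Q)^{t\beta}\le\exp(2\beta^2t^2)<\exp(t^{2\beta}).$$
Hence we can fix the losers so that a suitable color always exists.

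Each team announces its first suitable color. If $(C,y|_C)$ is on the list of $u$, then $u$ is the loser of $C\cup\{u\}$ under the announced colors. Each set of $c+1$ teams has only one loser. ∎

A *board mechanism* specifies, for each arrangement, a mechanism that allocates some of the goods of a board to $p$ numbered *players*. It is SP if it is SP for each fixed arrangement.

**Lemma 3.** *Let $q,t,c$ be positive integers with $c<t$ and $tq\le n-1$, and let $p=(t-c)q$. Take an SP board mechanism for $p$ players. Suppose that a fixed ranking is unbalanced with probability at most $1/(6n)$ under a random arrangement.*

*Then there is a complete SP mechanism of the following form. It sets aside at most $4^t(nb)^{O(1)}$ goods and divides the others into boards. On each board it runs the board mechanism, and gives the leftover goods to an agent who is not a player, called the sink. Moreover:*

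*(i) every agent is a player on a fraction $p/n$ of the boards, and the sink on a fraction $1/n$;*

*(ii) at every profile, the average number of unbalanced players per board is at most $p/c+1$.*

*Proof.* Set
$$\beta_0=4nb^2,\qquad\beta=2^tn\beta_0,\qquad Q=t^{3\beta},\qquad L=2n\lceil c\log_2Q\rceil.$$
A *batch* consists of $L$ boards. An arrangement of a batch is *bad* for an agent if she is unbalanced on more than $L/n$ of its boards.

**A table of arrangements.** We claim that there is a table of batch arrangements, indexed by $[Q]^c$, such that fewer than $\beta_0$ entries are bad for any one valuation. This is the usual counting argument for samplers [18].

Choose all the arrangements uniformly and independently. A given entry is bad for a given valuation with probability at most
$$\binom L{L/n}(6n)^{-L/n}\le(e/6)^{L/n}\le2^{-L/n}.$$
Only the rankings within the boards matter, and there are at most $(b!)^L\le2^{b^2L}$ choices for them. Also $Q^c\le2^{L/(2n)}$. The claim therefore fails with probability at most
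$$2^{b^2L}\big(Q^c\,2^{-L/n}\big)^{\beta_0}\le2^{b^2L-\beta_0L/(2n)}<1.$$
Fix such a table.

**The mechanism.** A *block* has one batch for each pair $(s,C)$, where $s\in N$ and $C\subseteq[t]$ is a committee. It contains $n\binom tcLb\le4^t(nb)^{O(1)}$ goods. Form as many blocks as possible, independently of the reports. Set aside the remaining goods and give them to agent 1. For each block and each $s$, proceed as follows.

1. Agent $s$ is the sink. Split the agents $s+1,\dots,s+tq$ (modulo $n$) into $t$ consecutive teams of size $q$.
2. Put a view $(C,y)$ on the list of team $u$ if table entry $y$, applied to batch $(s,C)$, is bad for some member of $u$. Each list has at most $\beta$ views.
3. Compute the colors by Lemma 2. Arrange batch $(s,C)$ by the table entry indexed by the colors of $C$.
4. On each board of this batch, the players are the members of the teams outside $C$. Run the board mechanism, and give the leftover goods to the sink.

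**Strategy-proofness.** Fix an agent and a board. If she is a player, the arrangement depends only on the reports of the committee, so she cannot gain. If she is the sink, she belongs to no team for this $s$, so her report has no effect on the board. Otherwise she receives nothing from it. Now apply Observation 2.

**Counting.** Property (i) follows from the cyclic symmetry. For (ii), fix a block and $s$. At most $\binom t{c+1}$ pairs $(C,u)$ have their view on the list. Their contribution to the average is at most
$$q\binom t{c+1}\Big/\binom tc=\frac p{c+1}.$$
Every other player of a batch is unbalanced on at most a fraction $1/n$ of its boards. Such players contribute at most 1 in total. ∎

## 5 Proportionality

Each player will have a *default* bundle and an *alternative* bundle. The alternative protects an unbalanced player. For strategy-proofness it must be offered to everyone, although there is room for only a few players to take it.

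A balanced player might still want the alternative because it contains a few of her favorite goods. We prevent this by including some free picks in the default.

Let $h\ge10$ be an integer with $h^3<n$. Set
$$q=\lfloor(n-1)/h^3\rfloor,\qquad t=\lfloor(n-1)/q\rfloor,\qquad c=4h^2,\qquad p=(t-c)q.$$
Then $n/(2h^3)\le q\le n/h^3$, $h^3\le t\le2h^3$ and $tq\ge n-q$. Hence
$$(1-5/h)n\le p\le(1-2/h)n.\tag{1}$$
Let $a=n$, $\eta=1/h$, $\kappa=hn$ and $r=\lfloor n/h\rfloor$. A board has $p$ *homes*, one for each player. Each home consists of $n$ cells of $\kappa$ goods.

> **Algorithm 1: Picks and Offers**
>
> 1. In each home, the players other than its owner take turns in increasing order. At the turn of player $j$:
>    - Her *picks* are her best $a$ remaining goods of the home.
>    - Her *offer* is the remaining part of a cell whose remaining part she values most. If $r$ unbalanced players have already taken a turn in this home, her offer is empty instead.
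>    - Remove her picks. If she is unbalanced, remove her offer as well.
> 2. The default of $j$ consists of all her picks and what remains of her own home. Her alternative is the union of her offers.
> 3. Each player receives the more valuable of the two, with ties going to the default.

At most $pa+r\kappa\le(2/h)n\kappa$ goods are removed from a home, so the goods never run out.

**Theorem 1.** *Let $n$ be sufficiently large, and let $h\ge10$ be an integer with $h^3<n$. For every $m$, there is a deterministic, complete SP mechanism for additive valuations that is proportional outside*
$$\frac{9m}h+16^{h^3}n^{O(1)}$$
*goods. The threshold for $n$ and the implied constant are absolute. For the largest permitted $h$, the bound is $O(m/n^{1/3})+2^{O(n)}$.*

*Proof.* We check the properties of Algorithm 1 and then apply Lemma 3.

**(Disjointness.)** It is enough to show that a balanced player receives her default, because everything else that is handed out has been removed for its recipient.

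Let $S$ be one of her prefixes, with largest cell count $x$. If her offer in some home contains $z\le x$ goods of $S$, her picks there contain at least $\min(a,z)$. So the offer exceeds the picks by at most $\max(0,x-a)$ goods of $S$.

If $x\le a$, there is no excess. If $x>a$, then by balance and (1), the number of goods of $S$ that remain in her own home is at least
$$(n-r)(1-\eta)x-(p-1)a\ge(p-1)(x-a).$$
This covers the excess from all the other $p-1$ homes. By Observation 1(a), her default is at least as valuable as her alternative.

**(SP.)** The report of player $j$ does not affect the goods available at her turns, or whether she gets an offer. It does not affect what remains of her home either. Reporting truthfully maximizes the values of both her default and her alternative, and selects the better one.

**(Balance.)** We have $b\le n^4$ and $\eta^2a\ge n^{1/3}$. By Lemma 1, Lemma 3 applies for large $n$. It sets aside at most $16^{h^3}n^{O(1)}$ goods.

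The average number of unbalanced players is at most $n/(4h^2)+1\le n/(2h^2)$. Since $r\ge n/(2h)$, at most a fraction $1/h$ of the boards have $r$ or more unbalanced players.

**(Proportionality.)** Fix an agent $i$. Let $T_i$ contain:

- the goods set aside;
- the boards on which she is not a player, which have at most $5m/h$ goods by (1);
- the boards with $r$ or more unbalanced players, which have at most $m/h$ goods;
- on every other board, her own home and the goods removed before her turns, which form a fraction at most $1/p+2/h\le3/h$ of the board.

On a board of the last kind, each of her offers is worth at least $1/n$ of the goods then remaining in that home. Her bundle is at least as valuable as the union of these offers. Summing over the boards gives $v_i(A_i)\ge v_i(M\setminus T_i)/n$. ∎

## 6 Envy-Freeness

Algorithm 1 does not control envy. An unbalanced player may value only one other player's home, or only the offers of an earlier player. We make three changes.

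- The alternative is drawn from a small fraction of the homes, and an unbalanced player may veto that many homes. She can then nearly match any home that she does not veto.
- Offers come in $h$ sizes, called *levels*, and smaller offers have priority. An unbalanced player can then nearly match another player's offer by using the previous level.
- Picks are made at $h$ very different rates, in separate *tiers*. For a given prefix, at most one tier can have too few picks to match an offer and yet enough picks to damage a default. Goods that nobody may pick make up for this tier.

### 6.1 The Mechanism

Assume that $n$ is sufficiently large. Set
$$h=\Big\lfloor\big(\tfrac13\log_2n\big)^{1/3}\Big\rfloor,\qquad c=\lceil n/h\rceil,\qquad p=n-1-c,\qquad r=h^2,$$
$$\eta=\frac1{6h},\qquad\theta=24h^8,\qquad B=\lfloor p/h^7\rfloor,\qquad a_\tau=\lceil\sqrt n\,\rceil\,\theta^{\tau-1}\quad(\tau\in[h]),$$
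$$\alpha=\sum_{\tau=1}^ha_\tau,\qquad\kappa=\theta\alpha,\qquad D=\kappa B,\qquad\lambda_s=2^{s-1}(2\alpha+1).$$
Balance is defined with $a=a_1$ and this $\eta$.

We have $2^{hr}\le n^{1/3}$, $\alpha=n^{1/2+o(1)}$ and $B\ge p/(2h^7)$. So for large $n$ we have $4\le h\le B$, $p\ge(1-2/h)n$, $r\le p/h$, and
$$hr\lambda_{hr}\le\eta B,\qquad 2p/\theta\le\eta B,\qquad 2p\alpha\le\eta D.\tag{2}$$

**The board.** There are $p$ regular homes, numbered $1,\dots,p$. For each pair $(f,u)$ with $1\le f\le r$ and $0\le u\le f$, there is also a *pool* of $4rB$ spare homes. There are at most $r^2$ pools, so there are at most $(1+4/h)p\le2p$ homes in all.

Each home has $B$ *rows*. Each row has $h$ *open* cells and two *sealed* cells, of $\kappa$ goods each. The $\tau$-th open cells of the rows of a home form its *tier* $\tau$. Thus a tier has $D$ goods, and a home has $(h+2)D$.

**Picks.** In tier $\tau$ of each home, all the players in increasing order take their best $a_\tau$ remaining goods. Let $P_j$ be the set of all goods taken by $j$. By (2), $|P_j|\le\eta D$.

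We also run this process with every quota doubled and with some players absent. Let $W_j$ be the set of goods taken when $j$ is absent. Let $W_{ij}$ be the set taken when both $i$ and $j$ are absent. By (2), each of these sets has at most $\eta D$ goods in a home, and no tier runs out.

**Lemma 4.** *Let $i\ne j$. Then $P_i\subseteq W_j$ and $W_{ij}\subseteq W_j$. The set $W_j\setminus W_{ij}$ has exactly $2\alpha$ goods in each home.*

*Proof.* Fix a tier $\tau$ of a home. Compare the original run with the doubled run without $j$. We show by induction on $i\ne j$ that the picks of $i$ have been taken in the doubled run by the end of her turn.

Suppose that her pick $g$ has not. Then the $2a_\tau$ goods that she takes in the doubled run are all better than $g$. By induction, none of them is an original pick of an earlier player other than $j$. At most $a_\tau$ of them are picks of $j$. So at least $a_\tau$ goods better than $g$ were available to $i$ in the original run, which is a contradiction.

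For the other claims, suppose that one set of remaining goods is contained in another. This stays true when the same player removes her best good from each set. It also stays true when $i$ removes a good from the smaller set only. Hence $W_{ij}\subseteq W_j$, and in tier $\tau$ their sizes differ by $2a_\tau$. ∎

**Orders of the rows.** Fix a player $j$, a row $\rho$ and a level $\ell\in[h]$. Let $X_j(\rho,\ell)$ consist of her best $\ell\kappa$ goods among the open goods of $\rho$ outside $W_j$, or all of these if there are fewer. Her *own order* at level $\ell$ sorts the rows of a home by decreasing $v_j(X_j(\rho,\ell))$, with ties broken by row index.

For $i\ne j$, define $X_j^i(\rho,\ell)$ and the corresponding order in the same way, with $W_{ij}$ in place of $W_j$. Let $\mathrm{Top}_j^i(\ell,\lambda)$ consist of the first $\lambda$ rows of each home in this order. It predicts the best rows of $j$ *without using the report of $i$*.

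**Vetoes.** The *trimmed value* of a home for a player is its value after her best $3D$ goods in it are deleted. Each unbalanced player *vetoes* the $B+1$ homes of highest trimmed value, with ties broken by index.

Let $F$ be the set of unbalanced players, and let $F_j=F\setminus\{j\}$.

> **Algorithm 2: Picks, Vetoes and Levels** (the bundle of player $j$)
>
> 1. **Home.** If $|F_j|>r$, or if no member of $F_j$ vetoes regular home $j$, let $H_j$ be that home. Otherwise, suppose that it is the $s$-th regular home vetoed by members of $F_j$. Let $H_j$ be the $s$-th home not vetoed by them in the pool $\big(|F_j|,\,|\{i\in F_j:i<j\}|\big)$.
> 2. **Default.** If $|F_j|\le r$, *reserve* the rows of $\mathrm{Top}_i^j(\ell,\lambda_{hr})$ for all $i\in F_j$ and $\ell\in[h]$. Otherwise reserve nothing. Let $R_j$ be $H_j$ without the reserved rows and without $W_j$. The default is $R_j\cup(P_j\setminus H_j)$.
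> 3. **Offers.** If $|F_j|\ge r$, the alternative is empty; go to step 5. Otherwise, list the pairs in $[h]\times(F_j\cup\{j\})$ lexicographically, and put $\lambda(\ell,i)=\lambda_s$ if $(\ell,i)$ is the $s$-th pair.
>    - A row is *blocked* for $(\ell,j)$ if it lies in $\mathrm{Top}_i^j(\ell',\lambda(\ell',i))$ for some earlier pair $(\ell',i)$ with $i\ne j$.
>    - In each home, her *offer at level* $\ell$ is $X_j(\rho,\ell)$, where $\rho$ is the first unblocked row in her own order at that level.
> 4. **Alternative.** In each home other than $H_j$, keep her most valuable offer. The alternative is the union of the $B$ most valuable offers kept. Ties are broken by index.
> 5. She receives the more valuable of the default and the alternative, with ties going to the default.

At most $r(B+1)\le2rB$ homes are vetoed in step 1, so the pool is large enough. By (2), at most $\eta B$ rows of a home are reserved in step 2. Therefore
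$$|H_j\setminus R_j|\le\eta B(h+2)\kappa+\eta D\le D/3.\tag{3}$$
If $(\ell,j)$ is the $s$-th pair in step 3, then the number of rows of a home that are blocked for it is at most
$$\lambda_1+\dots+\lambda_{s-1}=\lambda(\ell,j)-2\alpha-1<\eta B.\tag{4}$$
In particular, all the offers exist.

**Theorem 2.** *For all $n\ge2$ and all $m$, there is a deterministic, complete SP mechanism for additive valuations that is EF$k$ with*
$$k=O\!\left(\frac m{n(\log n)^{1/3}}\right)+2^{O(n)}.$$
*The implied constants are absolute.*

We prove this in the next two subsections.

### 6.2 Feasibility and Strategy-Proofness

**Lemma 5.** *A balanced player receives her default.*

*Proof.* Let $j$ be balanced, and let $S$ be one of her prefixes, with largest cell count $x$. Let $\sigma$ be the number of tiers $\tau$ with $a_\tau<x$. We show that her default contains at least as many goods of $S$ as her alternative. The lemma then follows from Observation 1(a).

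Consider an offer in her alternative and a tier $\tau>\sigma$. The offer has at most $x\le a_\tau$ goods of $S$ in this tier. They lie outside $W_j$, so by Lemma 4 no other player picks them, and they were available at her turn. Hence $P_j$ has at least as many goods of $S$ in this tier of this home. The offers of the alternative lie in distinct homes other than $H_j$. So $P_j\setminus H_j$ accounts for all the tiers $\tau>\sigma$, and we are done if $\sigma=0$.

Suppose $\sigma\ge1$. The alternative has at most $\sigma Bx$ goods of $S$ in the tiers $1,\dots,\sigma$. We find that many in $R_j$.

Since $x>a_1$, every cell contains at least $(1-\eta)x$ goods of $S$. Regard the sealed cells of $H_j$ as two further tiers. Each tier of $H_j$ then has at least $(1-\eta)^2Bx\ge(1-2\eta)Bx$ goods of $S$ in unreserved rows.

The set $W_j$ misses the two sealed tiers. In a tier $\tau<\sigma$ it has at most $2pa_\tau\le2px/\theta\le\eta Bx$ goods. Counting only these $\sigma+1$ tiers, we get
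$$|S\cap R_j|\ge(\sigma+1)(1-3\eta)Bx\ge\sigma Bx,$$
because $3\eta(\sigma+1)\le(h+1)/(2h)\le1$. ∎

**Lemma 6.** *The row $\rho$ of an offer of $j$ at level $\ell$ lies in $\mathrm{Top}_j^i(\ell,\lambda(\ell,j))$ for every $i\ne j$.*

*Proof.* Call a row *changed* if it meets $W_j\setminus W_{ij}$. By Lemma 4, a home has at most $2\alpha$ changed rows. Passing from $X_j^i$ to $X_j$ raises the value of no row, and it preserves the value of every unchanged row.

So an unchanged row that precedes $\rho$ in the order defined by $X_j^i$ also precedes $\rho$ in the own order of $j$. Such a row must be blocked. By (4), at most $\lambda(\ell,j)-1$ rows precede $\rho$ in the order defined by $X_j^i$. ∎

**Lemma 7.** *Algorithm 2 is an SP board mechanism. Each player receives at most $4b/n$ goods, and at most $6b/h$ goods are left over.*

*Proof.* **(Distinct homes.)** A regular home is used only by the player with its number. Consider two players $i\ne j$ who move to spare homes.

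- If exactly one is unbalanced, then $|F_i|\ne|F_j|$, so they use different pools.
- If both are unbalanced, they have different numbers of predecessors in $F$, so again they use different pools.
- If both are balanced, they face the same vetoes and have different values of $s$ in step 1.

In every case $H_i\ne H_j$.

**(Disjointness.)** The sets $P_j$ are pairwise disjoint, and so are the sets $R_j$. The set $R_j$ and all offers of $j$ avoid $W_j$, and hence avoid the picks of every other player.

It remains to compare the alternative of a player $j$ who receives it with the set $R_i$, or the received alternative, of another player $i$. By Lemma 5, $j\in F$. Since $|F_j|<r$, we have $|F|\le r$.

- By Lemma 6, every row used by $j$ is reserved in step 2 for player $i$. So it misses $R_i$.
- Suppose that $i$ also receives her alternative. Then both players use the same list $[h]\times F$. Take an offer of $j$ at level $\ell$ and an offer of $i$ at level $\ell'$. By symmetry, assume that $(\ell,j)$ comes before $(\ell',i)$. By Lemma 6, the row used by $j$ is blocked for $(\ell',i)$. So the two offers use different rows.

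**(SP.)** The sets $F_j$, $H_j$, $R_j$ and $W_j$, and the rows blocked for $j$, do not depend on the report of $j$. Neither do the goods available at her turns in the original picking process.

Whatever she reports, her default consists of $R_j$ and of $a_\tau$ available goods from each tier $\tau$ of each other home. Her alternative, if she has one, uses $B$ homes other than $H_j$. In each of them, for some $\ell$, it takes at most $\ell\kappa$ open goods outside $W_j$ from one row that is unblocked for $(\ell,j)$. A truthful report gives her the most valuable bundle of either form.

**(Sizes.)** Let $K=(h+2)D$ be the size of a home, so that $K\le b/p\le2b/n$. A bundle has at most $K+\eta D\le4b/n$ goods.

At most $r$ players receive alternatives. By (3), each of the others receives at least $K-D$ goods. So the number of goods left over is at most
$$(1+4/h)pK-(p-r)(K-D)\le(4p/h+r)K+pD\le6b/h.\qquad∎$$

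### 6.3 Bounding the Envy

**Lemma 8.** *Suppose that $|F|\le r$, and let $Y_1,\dots,Y_p$ be the bundles of Algorithm 2. Then $e_i(Y_i,Y_j)\le4D\le8b/(hn)$ for all players $i\ne j$.*

*Proof.* The second inequality holds because $hD\le b/p\le2b/n$. For the first, we consider three cases.

**(i) Player $i$ is balanced.** Let $S$ be one of her prefixes, with largest cell count $x\le\kappa$. Since $a_1\le\eta\kappa$, every cell contains at least $x-\eta\kappa$ goods of $S$. By Lemma 5 and (3),
$$|S\cap Y_i|\ge(h+2)B(x-\eta\kappa)-D/3\ge(h+2)Bx-2D/3.$$
Apart from at most $\eta D$ picks, $Y_j$ lies within $(h+2)B$ cells. Hence $|S\cap Y_j|\le|S\cap Y_i|+D$, and Observation 1(a) applies.

In the other two cases $i$ is unbalanced. Then $|F_i|<r$, so she has offers, and $Y_i$ is worth at least as much to her as her alternative.

**(ii) Player $i$ is unbalanced and $j$ receives her default.** Let $w$ be the trimmed value of $H_j$ for $i$. By step 1, $i$ does not veto $H_j$. So there are $B$ homes other than $H_i$ whose trimmed value for her is at least $w$.

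In such a home, discard the sealed goods, the goods of $W_i$, and the rows blocked for $(h,i)$. By (2) and (4), this discards at most $2D+\eta D+\eta hD\le3D$ goods. The others are worth at least $w$ and lie in at most $B$ rows. So her offer at level $h$ is worth at least $w/B$, and her alternative is worth at least $w$.

Delete from $Y_j$ the picks of $j$ and any of the $3D$ goods of $H_j$ that are best for $i$. This deletes at most $4D$ goods, and what is left is worth at most $w$ to $i$.

**(iii) Player $i$ is unbalanced and $j$ receives her alternative.** Both are in $F$, so they use the same list in step 3. If $Y_j$ has an offer in $H_i$, delete it entirely. This costs at most $h\kappa\le D$ goods. From each other offer in $Y_j$ delete $\kappa$ goods, or all of them if there are fewer. This costs at most $D$ more.

Let $X$ be a nonempty remainder of an offer, and let the offer have row $\rho$ and level $\ell$. Then $\ell\ge2$ and $|X|\le(\ell-1)\kappa$. Also, $X$ avoids $W_j\supseteq W_{ij}$.

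The row $\rho$ is unblocked for $(\ell,j)$, so it lies outside $\mathrm{Top}_i^j(\ell-1,\lambda(\ell-1,i))$. By (4) and Lemma 4, this set contains a row $\rho'$ of the same home that is unblocked for $(\ell-1,i)$ and does not meet $W_i\setminus W_{ij}$. Therefore
$$v_i(X)\le v_i\big(X_i^j(\rho,\ell-1)\big)\le v_i\big(X_i^j(\rho',\ell-1)\big)=v_i\big(X_i(\rho',\ell-1)\big).$$
The last quantity is at most the value of her own offer at level $\ell-1$ in this home. The remainders lie in at most $B$ distinct homes other than $H_i$. So her alternative is worth at least as much as their union, and $e_i(Y_i,Y_j)\le2D$. ∎

*Proof of Theorem 2.* For bounded $n$, Proposition 1 suffices. For large $n$ we have $b\le n^3$ and $\eta^2a_1=n^{1/2-o(1)}$. By Lemmas 1 and 7, we can apply Lemma 3 to Algorithm 2 with $q=1$ and $t=n-1$. The resulting mechanism is complete and SP, and it sets aside $2^{O(n)}$ goods.

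The average number of unbalanced players is at most $h+1\le2h$. So at most a fraction $2/h$ of the boards have $|F|>r=h^2$.

Fix agents $i\ne j$. The following table covers every board from which $j$ can receive goods. Its last column bounds $e_i$ on one such board, by Lemmas 7 and 8.

| Type of board | Fraction of boards, at most | Goods deleted, at most |
|---|---|---|
| $j$ is the sink | $1/n$ | $6b/h$ |
| $j$ is a player and $i$ is not | $2/h$ | $4b/n$ |
| Both are players, and more than $r$ players are unbalanced | $2/h$ | $4b/n$ |
| Both are players, and at most $r$ players are unbalanced | $1$ | $8b/(hn)$ |

There are at most $m/b$ boards. By Observation 1(b),
$$e_i(A_i,A_j)\le\frac{30m}{hn}+2^{O(n)}.$$
Since $h=\Theta((\log n)^{1/3})$, the theorem follows. ∎

### 6.4 Multiplicative Guarantees

Call agent $i$ *$\gamma$-spread* if $v_i(M)\ge\gamma m\max_gv_i(g)$. For example, an agent who rates every good between 1 and 10 is $\frac1{10}$-spread. So is an agent who values a tenth of the goods at 1 and the others at 0.

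**Corollary 1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\gamma\in(0,1)$, and let $n$ be sufficiently large in terms of $\varepsilon$ and $\gamma$.*

*(a) If $m\ge2^{Cn}$, there is a deterministic, complete SP mechanism in which every $\gamma$-spread agent $i$ has $v_i(A_i)\ge(1-\varepsilon)v_i(A_j)$ for all $j$.*

*(b) If $m\ge n^C$, there is a deterministic, complete SP mechanism in which every $\gamma$-spread agent receives at least a fraction $1-\varepsilon$ of her proportional share, and hence of her maximin share.*

*Both mechanisms are SP over all additive valuations, and the other agents need not be $\gamma$-spread.*

*Proof.* (a) For suitable $C$ and large $n$, Theorem 2 gives $k\le\varepsilon\gamma m/n$. Hence, for every $j$,
$$v_i(A_j)\le v_i(A_i)+\varepsilon\,v_i(M)/n.$$
Summing over $j$ and using completeness gives $v_i(A_i)\ge(1-\varepsilon)v_i(M)/n$. Substituting this back gives $v_i(A_j)\le v_i(A_i)/(1-\varepsilon)$.

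(b) Apply Theorem 1 with the constant $h=\lceil18/(\varepsilon\gamma)\rceil$. For suitable $C$ and large $n$ we have $|T_i|\le\varepsilon\gamma m$, and so $v_i(T_i)\le\varepsilon v_i(M)$. ∎

## 7 Future Work and Conclusion

For two agents, and for serial dictatorships with fixed quotas, a complete SP mechanism must allow envy amounting to half of an average bundle. We have shown that this is not a general consequence of strategy-proofness. With many additive agents and exponentially many goods, a deterministic mechanism can allocate everything and reduce the envy to a vanishing fraction of an average bundle, at every profile. For proportionality, polynomially many goods are enough.

Our mechanisms use the names of the goods, and they let an agent's report change the bundles of others. These are the two features excluded by the characterization in [4].

Three questions remain from this work.

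- What is the best rate in Theorem 2? In particular, is $O(m/n^{1+\delta})$ possible for some $\delta>0$ when $m$ is large?
- Can envy $o(m/n)$ be achieved with polynomially many goods?
- Can the tables in Lemmas 2 and 3 be made explicit? For fixed $n$ they can be found by a finite search that does not depend on $m$, but we give no efficient construction when $n$ grows.
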